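# SPARSE APPROXIMATION IN THE $\ell_\infty$-NORM REACHES THE NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We introduce the Multiscale Sieve, a polynomial-time algorithm for sparse approximation with an arbitrary $m\times n$ matrix. Given $f=\Phi\alpha^*+\mu$, where $\alpha^*$ is $k$-sparse and $\|\alpha^*\|_1\le1$, it finds a $T$-sparse $\hat\alpha$ with
$$\|\Phi\hat\alpha-f\|_\infty\le(1+T^{-1/4})\|\mu\|_\infty+e^{-T^{\Omega(1)}}\|\Phi\|_\infty ,$$
once $T$ exceeds a fixed polynomial in $k$ and $\log mn$. This holds for *every* matrix, *every* noise vector and *all* coefficient values, on all but a vanishing fraction of supports. The MUSE algorithm of Jafarpour, Schapire and Cevher, like its successors, has an excess error that decays as $T^{-1/2}\|\Phi\|_\infty$. We retain that rate on the exceptional supports. The result extends to the $\ell_p$ norms with $p>1$ and, with a larger factor on the noise, to every symmetric norm.

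***Index Terms*—** Sparse Approximation, Multiplicative Weights, Random Supports, Adversarial Noise, Dantzig Selector.

## 1. INTRODUCTION

Many tasks in compressive sensing and model selection require explaining a vector $f\in\mathbb R^m$ by a few columns of a matrix $\Phi\in\mathbb R^{m\times n}$. Suppose that $f=\Phi\alpha^*+\mu$, where $\alpha^*$ is $k$-sparse, $\|\alpha^*\|_1\le1$, and $\mu$ is arbitrary. Jafarpour, Schapire and Cevher [1, Theorem 4.2] showed that $T$ multiplicative updates produce a $T$-sparse $\hat\alpha$ with
$$\|\Phi\hat\alpha-f\|_\infty\le\|\mu\|_\infty+(1+\sqrt2)(2\|\Phi\|_\infty+\|\mu\|_\infty)\sqrt{\ln(2m)/T}.\tag{1}$$
This is an approximate Carathéodory bound in the tradition of Maurey [2]. The best such bound known to us is due to Reis and Rothvoss [3], who replace $\ln(2m)$ by $O(\log(2m/T))$ for $T\le m$.

Neither result uses the sparsity of $\alpha^*$, and without sparsity the rate $T^{-1/2}$ cannot be beaten. Indeed, take a Hadamard matrix of order $n\in[2T,4T]$ and $\alpha^*=(1/n,\dots,1/n)$. Every $T$-sparse $\hat\alpha$ then has $\|\Phi(\hat\alpha-\alpha^*)\|_\infty\ge\|\hat\alpha-\alpha^*\|_2\ge(8T)^{-1/2}$.

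In this paper, we use the sparsity of $\alpha^*$ to pass this barrier, still with no assumption on $\Phi$ or $\mu$. Theorem 4.6 gives, on all but a fraction $\delta$ of supports,
$$\|\Phi\hat\alpha-f\|_\infty\le(1+\zeta)\|\mu\|_\infty+\epsilon\|\Phi\|_\infty\quad\text{with}\quad T=\zeta^{-2}\,\mathrm{poly}\big(k,\log(mn/\epsilon),1/\delta\big).$$
The dependence of the sparsity on $\epsilon$ thus drops from $1/\epsilon^2$ to a power of $\log(1/\epsilon)$. The exceptional supports are fixed before the coefficients and the noise are chosen. The degree of the polynomial is very large, so the improvement is an asymptotic one.

Earlier high-accuracy guarantees restrict the matrix. For least squares, the sparsity grows linearly with a restricted condition number [4], and this is conditionally optimal for worst-case supports [5]. Classical results on random supports assume incoherence [6].

The closest work is by Chandrasekaran, Meka and Stavropoulos [7], who treat arbitrary matrices and random supports. They bound the mean squared prediction error under independent sub-Gaussian noise, with a polynomial dependence on $1/\epsilon$ and no requirement of a sparse output. We borrow their win–win idea: either random columns barely interact, or a small common subspace explains many of them.

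A Euclidean guarantee would not suffice here, because it controls the $\ell_\infty$ residual only up to $\sqrt m\,\|\mu\|_\infty$. We work instead with a hyperbolic cosine potential [8] and multiplicative weights on the rows [9], arranged so that the gradient is nearly additive over random columns. This lets us run an approximation process on each column in advance, and then follow the processes of the $k$ true columns from $f$ alone.

## 2. PRELIMINARIES

We write $\Phi_j$ for the $j$-th column and $\|\Phi\|_\infty$ for the largest absolute entry. In the algorithms and proofs we scale so that $\|\Phi\|_\infty=1$. Distances to subspaces are in the $\ell_\infty$ norm, and scalar functions act on vectors entrywise. For $\psi\doteq\cosh-1$ we use the elementary facts
$$\begin{gathered}t^2\le2\psi(t),\qquad|\sinh t|\le\psi(t)+\sqrt{2\psi(t)},\qquad t\coth t\le1+|t|,\\ \sinh t\,\tanh(t/2)=\psi(t),\qquad\tanh^2(t/2)\le\psi(t)/2.\end{gathered}\tag{2}$$

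Throughout, $\Lambda\ge\max\{\Lambda_0,k,2\ln(2mn)\}$ is an integer, where $\Lambda_0$ is a sufficiently large absolute constant. The constants in $O(\cdot)$ are absolute. We set
$$\xi=\Lambda^{-20},\quad\eta=\Lambda^{-100},\quad G=2\Lambda/\eta,\quad\sigma=\Lambda^{-300},\quad K=\Lambda^{1200}.$$
We assume $n\ge k^2$, since otherwise our sparsity budget exceeds $n$ and a linear program solves the problem.

Running times count real arithmetic operations, including exponentials and logarithms. Convex programs are solved to the stated accuracy by the ellipsoid method [10]. We suppress the error in solving linear programs, which can be made smaller than $e^{-\Lambda}/T$.

## 3. SPARSE APPROXIMATION MODULO A SUBSPACE

We first reduce the problem to finding a low-dimensional subspace close to the true columns. The argument combines Carathéodory's elimination with the standard inequality
$$\|z+y\|_q^2\le\|z\|_q^2+y^\top\nabla\|z\|_q^2+(q-1)\|y\|_q^2\qquad(q\ge2).\tag{3}$$

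**Lemma 3.1.** *Let $W\subseteq\mathbb R^m$ be a subspace of dimension $D$, let $T\ge D+2$, and let $\omega_j\ge\operatorname{dist}(\Phi_j,W)$ be positive. Put $\tau=7(D+2)\sqrt{\ln(2m)/T}$. In polynomial time one can find a $T$-sparse $\hat\alpha$ with*
$$\|\Phi\hat\alpha-f\|_\infty\le\|\mu\|_\infty+\tau\sum_j\omega_j|\alpha^*_j|.$$

*Proof.* Let $\alpha$ minimize $\|\Phi\alpha-f\|_\infty+\tau\sum_j\omega_j|\alpha_j|$ over the unit $\ell_1$ ball, and put $M=\sum_j\omega_j|\alpha_j|$. It suffices to make $\alpha$ $T$-sparse while moving $\Phi\alpha$ by at most $\tau M$. Choose $u_j\in W$ with $\|\Phi_j-u_j\|_\infty\le\omega_j$, and let $q=2+\ln m$.

While the support has size $r>T$, take the $D+2$ support coordinates with the smallest $\omega_j|\alpha_j|$. Some $h\ne0$ supported on them satisfies the $D+1$ equations
$$\sum_jh_ju_j=0,\qquad\sum_j\omega_j\operatorname{sgn}(\alpha_j)h_j=0.$$
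Choose its sign so that $(\Phi h)^\top\nabla\|z\|_q^2\le0$, where $z$ is the change in $\Phi\alpha$ so far. Scale $h$ up from zero until a support coordinate of $\alpha+h$ first vanishes, and replace $\alpha$ by $\alpha+h$. This preserves $M$, and
$$\|\Phi h\|_\infty=\Big\|\sum_jh_j(\Phi_j-u_j)\Big\|_\infty\le\sum_j\omega_j|h_j|\le\frac{2(D+2)M}{r}.$$
Since $\|\cdot\|_\infty\le\|\cdot\|_q\le e\|\cdot\|_\infty$, summing (3) over $r>T$ gives $\|z\|_\infty^2\le4e^2(q-1)(D+2)^2M^2/T\le\tau^2M^2$. □

## 4. THE MULTISCALE SIEVE

A *copy* of column $j$ is a pair $x=(j,g)$ with $g\in\{0,\dots,G-1\}$. It represents the vector $v_x=e^{-g\eta}\Phi_j$. There are $N=nG$ copies. We write $\mathbb E_x$ for the average over all of them, and the *density* of a set of copies is its size divided by $N$.

The preprocessing stage maintains a scale $s$, a common subspace $U$, and, for each copy, a subspace $F_x$ and a residual $t_x\in\mathbb R^m$. A copy may be *discarded*, after which $t_x=0$ forever. Every other copy satisfies
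$$s\,t_x\in v_x+U+F_x.\tag{4}$$
The load of row $a$, the potential, and the row weights are
$$\lambda_a=K\,\mathbb E_x\psi(t_x(a)),\qquad\Psi=\ln\sum_ae^{\lambda_a},\qquad P_a=e^{\lambda_a-\Psi}.$$
We will maintain $0\le\Psi\le4\Lambda$, which implies
$$\lambda_a\le4\Lambda,\qquad\|t_x\|_\infty\le\ln(2N+2)\le\Lambda.\tag{5}$$

The current weights define an inner product, a norm and an energy:
$$\langle y,d\rangle=K\sum_aP_ay(a)d(a),\qquad\|d\|_P=\max\{\|d\|_\infty,\langle d,d\rangle^{1/2}\},\qquad\mathcal E(t)=\langle\mathbf 1,\psi(t)\rangle.$$
The dual norm $\|y\|_*=\max_{\|d\|_P\le1}\langle y,d\rangle$ is monotone in $|y|$, and it is bounded by both $\langle\mathbf 1,|y|\rangle$ and $\langle y,y\rangle^{1/2}$. Put $Y_x=\sinh t_x$. By (2),
$$\mathcal E(t_x)\le\Lambda^7\quad\text{implies}\quad\|Y_x\|_*\le3\Lambda^7.\tag{6}$$
If $\mathcal E(t_x)\ge1$, put $w_x=\tanh(t_x/2)/\mathcal E(t_x)$. Then $\|w_x\|_P\le1$ and $\langle Y_x,w_x\rangle=1$.

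For a subspace $V$, define the gain
$$\gamma_x(V)=\max\{\langle Y_x,d\rangle:\ d\in U+F_x+V,\ \|d\|_P\le1\}.$$
For a tuple $J$ of columns, $V_J$ is the sum of the spaces $F_x$ over all copies of those columns. Finally, to *descend along $(d_x)$ with parameters $(\theta,H)$* is to replace each $t_x$ by $t_x-hd_x$, where $h=\theta/(125H\Lambda^7)$.

---

**Algorithm 1** The Multiscale Sieve: preprocessing

**Inputs:** $\Phi$, $k$, $\Lambda$. **Output:** a subspace $U$ and a list of rounds.

Set $s=K$, $U=F_x=\{0\}$ and $t_x=v_x/K$. While $s>e^{-2\Lambda}$, perform the first of the following steps that applies.

1. *Rescale.* If $\Psi\le2\Lambda$, multiply every $t_x$ by $1+1/(4\Lambda)$ and divide $s$ by the same factor.
2. *Discard.* If some $\mathcal E(t_x)>\Lambda^7$, discard one such $x$.
3. *Absorb.* The candidates $V$ are the lines $\mathbb Rw_x$ and the spaces $V_J$ for $K^2$ fresh independent uniform tuples $J\in[n]^{k-1}$. For each candidate, compute feasible $d_x$ attaining $\gamma_x(V)$ within $1/K$, with $d_x=0$ for discarded copies. If some candidate has $\mathbb E_x\langle Y_x,d_x\rangle\ge1/K$, add it to $U$ and descend along $(d_x)$ with parameters $(1/K,K)$.
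4. *Round.* Record $s,P,U$. Begin with all copies unclaimed and all $d_x=0$. While the claimed copies have density less than $\sigma$:
   - Choose an unclaimed $x_0$ with $\mathcal E(t_{x_0})\ge1$, and let $w=w_{x_0}$.
   - Put $Z(x)=|\langle Y_x,w\rangle|$ for unclaimed $x$, and $Z(x)=0$ otherwise. Compute the threshold $z$ of Lemma 4.2 and record the *test* $(w,z)$.
   - Claim every $x$ with $Z(x)\ge z-2\xi$. If $Z(x)\ge z$, call $x$ *hit* and set $d_x=\operatorname{sgn}(\langle Y_x,w\rangle)w$. Call the other newly claimed copies *borderline*.

   Let $Q=\{a:K\mathbb E_xd_x(a)^2\le\Lambda^4\}$. For each test, record its *atom* $w\mathbf 1_Q$ and add it to $F_x$ for every $x$ that the test hit. Descend along $(d_x\mathbf 1_Q)$ with parameters $(1/(2\Lambda),\Lambda^4)$. Then discard the borderline copies.

---

**Algorithm 2** The Multiscale Sieve: decoding

**Inputs:** $f$, $T$, and the output of Algorithm 1. **Output:** a $T$-sparse $\hat\alpha$.

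Let $W$ be the final $U$. For each $b=0,\dots,G/2-1$, set $F=\{0\}$ and go through the rounds in order, using their recorded $s,P,U$:

1. Find $\hat t$ minimizing $\mathcal E$, within $\xi^4$, over $\{t\in e^{-b\eta}f/s+U+F:\|t\|_\infty\le2\Lambda^2\}$. The round may be skipped if this set has no point with $\|t\|_\infty\le\Lambda^2+1$.
2. A test $(w,z)$ *fires* if $|\langle\sinh\hat t,w\rangle|>z-\xi$. Add the atom of the first test that fires, if any, to $F$ and to $W$.

Apply Lemma 3.1 to $W$ with $\omega_j=\operatorname{dist}(\Phi_j,W)+e^{-\Lambda}$, and to $\{0\}$ with $\omega_j=1$. Output the result with the smaller residual.

---

The first lemma measures the progress made by a descent.

**Lemma 4.1.** *Suppose that $\Psi\le4\Lambda$ and all $\mathcal E(t_x)\le\Lambda^7$. Let $\|d_x\|_P\le1$, with $d_x=0$ outside a set of density $\rho$. Suppose that $c_a\doteq K\mathbb E_xd_x(a)^2\le H$ for all $a$ and $\mathbb E_x\langle Y_x,d_x\rangle\ge\theta\rho$, where $H\ge\Lambda$ and $0<\theta\le1$. Then descending with parameters $(\theta,H)$ lowers $\Psi$ by at least $\rho\theta^2/(250H\Lambda^7)$.*

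*Proof.* Let $g_a=K\mathbb E_x[Y_x(a)d_x(a)]$ and $r_a=K\mathbb E_x[\cosh(t_x(a))d_x(a)^2]$. By (2), (5) and Cauchy–Schwarz,
$$|g_a|\le4\Lambda+\sqrt{8\Lambda c_a}.\tag{7}$$
Thus $|g_a|\le7H$, and also $r_a\le c_a+\lambda_a\le5H$. The hypotheses and (6) give
$$\sum_aP_ag_a\ge\theta\rho,\qquad\sum_aP_a|g_a|\le3\Lambda^7\rho,\qquad\sum_aP_ar_a\le2\Lambda^7\rho.$$
By Taylor's theorem, the change in $\lambda_a$ is at most $y_a=-hg_a+h^2r_a$, and $|y_a|\le12hH\le1$. Hence the change in $\Psi$ is at most
$$\sum_aP_a(y_a+y_a^2)\le-h\theta\rho+62h^2H\Lambda^7\rho\le-h\theta\rho/2.\qquad\square$$

Next we choose thresholds that a sum rarely crosses unless a single term does. This is a finite version of the "single big jump" principle for heavy tails.

**Lemma 4.2.** *Let $Z\ge0$ be a function on copies with $\max Z\ge1$ and $\mathbb E_xZ\le2/K$. Let $p(y)$ be the density of $\{Z\ge y\}$, and let $z_0=\xi/(2k)$. Choose $z$ to minimize $y^{-1}\ln(\sigma/p(y))$ among the values $y\ge z_0$ of $Z$. Then*
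$$z\ge1/\Lambda,\qquad p(z-2\xi)\le\min\{\sigma,(1+4\Lambda\xi)p(z)\}.$$
*Put $\bar Z(j)=\max_gZ(j,g)$. Call $(j_1,\dots,j_k)$ ambiguous if $\sum_i\bar Z(j_i)\ge z-2\xi$ and at least two terms of this sum are at least $z_0$. A uniform tuple is ambiguous with probability $O(\Lambda^4G^2\sigma p(z))$.*

*Proof.* Markov's inequality gives $p(z_0)\le\sigma/e$. So $1\le\ln(\sigma/p(y))\le\ln N\le\Lambda$ for $z_0\le y\le\max Z$. Let $\beta$ be the minimum in the statement. Then $\beta\max Z\le\Lambda$ and $\beta z\ge1$, so $\beta\le\Lambda$ and $z\ge1/\Lambda$. By minimality,
$$p(y)\le\sigma e^{-\beta y}\quad\text{for all }y\ge z_0,$$
with equality at $y=z$. Taking $y=z-2\xi$ proves the bounds on $p(z-2\xi)$.

Integrating the tail bound gives $\mathbb E_x[e^{\beta Z}\mathbf 1_{Z\ge z_0}]\le\sigma(1+\beta\max Z)\le2\Lambda\sigma$. For a uniform column $j$, therefore,
$$\mathbb E_j[e^{\beta\bar Z}\mathbf 1_{\bar Z\ge z_0}]\le2\Lambda G\sigma,\qquad\mathbb E_je^{\beta\bar Z}\le e^{\beta z_0}+2\Lambda G\sigma\le1+1/k.$$
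A union bound over the two large terms and the exponential Markov inequality bound the probability of ambiguity by $e^{-\beta(z-2\xi)}k^2(2\Lambda G\sigma)^2e$. Now substitute $e^{-\beta z}=p(z)/\sigma$. □

**Lemma 4.3.** *Algorithm 1 is well defined, runs in time polynomial in $m,n,\Lambda$, and maintains (4) and $\Psi\le4\Lambda$. It has $O(\Lambda^{316})$ rounds and discards a set of density $O(\Lambda^{-3})$. In Algorithm 2, $\dim W\le K^4$. With probability at least $1-e^{-\Lambda}$, every round starts with*
$$\Pr_{J\in[n]^{k-1}}\big[\mathbb E_x\gamma_x(V_J)>2/K\big]\le1/K.\tag{8}$$

*Proof.* Every step preserves (4), and initially $\Psi\le1+\ln m$. We follow $\Psi$ through the four steps.

*Rescale.* For $t>0$, the derivative of $\ln\psi(t)$ with respect to $\ln t$ is $t\coth(t/2)\le2+t$. By (5), rescaling at most doubles each load, and hence at most doubles $\Psi$. So $\Psi$ stays at most $4\Lambda$. There are $O(\Lambda^2)$ rescalings, which raise $\Psi$ by $O(\Lambda^3)$ in total.

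*Discard.* Discarding $x$ lowers $\lambda_a$ by $y_a=K\psi(t_x(a))/N\in[0,4\Lambda]$. Since $1-e^{-y_a}\ge y_a/(5\Lambda)$, it lowers $\Psi$ by at least $\mathcal E(t_x)/(5\Lambda N)$. In Step 2 this is at least $\Lambda^6/(5N)$.

*Absorb.* By Lemma 4.1 with $\rho=1$, this step lowers $\Psi$ by at least $1/(250K^3\Lambda^7)$.

*Round.* The entropy of $P$ is at most $\ln m$, so
$$\mathbb E_x\mathcal E(t_x)=\sum_aP_a\lambda_a\ge\Psi-\ln m\ge\Lambda.$$
The copies with energy at least $1$ thus have density at least $\Lambda^{-7}>\sigma$, and $x_0$ always exists. We have $Z(x_0)=1$. Since Step 3 did not apply, $\mathbb E_xZ\le\mathbb E_x\gamma_x(\mathbb Rw)\le2/K$, and Lemma 4.2 applies. At the end of the round, the claimed copies therefore have density in $[\sigma,2\sigma]$, the hit copies have density $\rho\ge\sigma/2$, and the borderline copies have density at most $8\Lambda\xi\sigma$.

Before restriction to $Q$, we have $\mathbb E_x\langle Y_x,d_x\rangle\ge\rho/\Lambda$ and $\sum_aP_ac_a\le\rho$. Inequality (7) does not need a bound on $c_a$. It shows that the restriction loses at most
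$$\sum_{a\notin Q}P_a|g_a|\le(4\Lambda^{-3}+\sqrt8\,\Lambda^{-3/2})\sum_aP_ac_a\le\rho/(2\Lambda).$$
By Lemma 4.1, the round lowers $\Psi$ by $\Omega(\sigma\Lambda^{-13})$.

All these decreases sum to $O(\Lambda^3)$. Hence there are $R=O(\Lambda^{16}/\sigma)$ rounds and $O(\Lambda^{10}K^3)$ absorptions. The discarded density is $O(\Lambda^{-3})+8\Lambda\xi\sigma R=O(\Lambda^{-3})$. Each $F_x$ gains at most one dimension per round, so an absorption adds at most $1+kGR=O(\Lambda^{418})$ dimensions. Decoding adds at most $GR$ more, which gives $\dim W\le K^4$.

If (8) fails when Step 3 is reached, that step applies except with probability $(1-1/K)^{K^2}\le e^{-K}$. Step 3 is reached at most $K^4$ times, so a union bound finishes the proof. □

Fix an outcome of Algorithm 1 for which (8) holds in every round. Call a tuple $(j_1,\dots,j_k)$ *good* if its columns together have fewer than $G/2$ copies that are ever discarded, and the following hold in every round. Residuals, weights and subspaces are taken at the start of the round.

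- **(G1)** At most one $j_i$ has a copy claimed in the round, and the tuple is not ambiguous for any test.
- **(G2)** For all copies $x_i$ of $j_i$ and all $c_i\in[-1,1]$, we have $\|\sinh(\sum_ic_it_{x_i})-\sum_i\sinh(c_it_{x_i})\|_*\le\xi^4$.
- **(G3)** For every $i$ and every copy $x$ of $j_i$, we have $\gamma_x(V_{(j_l)_{l\ne i}})\le\xi^4/k$.

A $k$-subset of $[n]$ is good if one of its orderings is good.

**Lemma 4.4.** *All but a fraction $1/\Lambda$ of the $k$-subsets are good.*

*Proof.* Draw $j_1,\dots,j_k$ independently and uniformly. By Lemma 4.3 and Markov's inequality, the condition on discarded copies fails with probability $O(k\Lambda^{-3})=O(\Lambda^{-2})$.

Now fix a round. A column has a claimed copy with probability at most $2G\sigma$, and the densities $p(z)$ of the tests sum to at most $2\sigma$. By Lemma 4.2, (G1) fails with probability $O(\Lambda^4G^2\sigma^2)=O(\Lambda^{-394})$.

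For (G2), fix a row $a$. Let $y_i$ and $\psi_i$ be the maxima of $|Y_x(a)|$ and $\psi(t_x(a))$ over the copies of $j_i$. By (5) and (2), $\mathbb E\psi_i\le q\doteq4\Lambda G/K$ and $\mathbb Ey_i\le3\sqrt q$. The addition formula
$$\sinh\sum_iu_i=\sum_{|I|\text{ odd}}\ \prod_{i\in I}\sinh u_i\prod_{l\notin I}\cosh u_l$$
bounds the absolute value of entry $a$ of the difference in (G2), for all choices of $x_i$ and $c_i$, by
$$\Delta_a=\sum_iy_i\Big(\prod_{l\ne i}(1+\psi_l)-1\Big)+\sum_{|I|\ge3}\ \prod_{i\in I}y_i\prod_{l\notin I}(1+\psi_l).$$
Independence gives $\mathbb E\Delta_a=O(k^3q^{3/2})$. The norm in (G2) is at most $K\sum_aP_a\Delta_a$, whose mean is $O(\Lambda^{-444})$. Thus (G2) fails with probability $O(\Lambda^{-364})$.

Since $j_i$ is independent of the other columns, (8) and Markov's inequality show that (G3) fails with probability at most $k/K+2k^2G/(K\xi^4)=O(\Lambda^{-364})$.

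Summing over the $O(\Lambda^{316})$ rounds, the tuple fails to be good with probability $O(\Lambda^{-2})$. Its entries are distinct with probability at least $1/2$, so conditioning on that event proves the lemma. □

For a good tuple, the decoder recovers the sum of the individual gradients, even though it does not know the individual residuals.

**Lemma 4.5.** *Let $(j_1,\dots,j_k)$ be good and let $I\subseteq[k]$. For $i\in I$, let $x_i$ be a copy of $j_i$ that is never discarded. Suppose that*
$$e^{-b\eta}f=\sum_{i\in I}c_iv_{x_i}+\mu',\qquad e^{-\eta}\le|c_i|\le1.$$
*If $F=\sum_{i\in I}F_{x_i}$ at the start of a round with $s\ge K\|\mu'\|_\infty$, then the same equality holds at its end.*

*Proof.* Put
$$u=\sum_{i\in I}c_it_{x_i},\qquad t^\circ=u+\mu'/s,\qquad Y=\sum_{i\in I}\operatorname{sgn}(c_i)Y_{x_i}.$$
By (4) and (5), $t^\circ$ is feasible for the decoder and $\|t^\circ\|_\infty\le\Lambda^2+1$. Hence $\mathcal E(\hat t)\le\mathcal E(t^\circ)+\xi^4$.

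We first compare $\sinh t^\circ$ with $Y$. The mean value theorem, (2) and (5) give the entrywise bounds
$$|\sinh(c_it_{x_i})-\operatorname{sgn}(c_i)Y_{x_i}|\le2\Lambda\eta|Y_{x_i}|,\qquad|\sinh t^\circ-\sinh u|\le\tfrac2K(1+|\sinh u|).$$
Together with (G2), (6) and $\|\mathbf 1\|_*\le\sqrt K$, they yield
$$\|\sinh t^\circ-Y\|_*=O(\xi^4),\qquad\|\sinh t^\circ\|_*=O(\Lambda^8).\tag{9}$$

We next compare $\sinh\hat t$ with $\sinh t^\circ$. By (2) and (9),
$$\mathcal E(t^\circ)=\langle\sinh t^\circ,\tanh(t^\circ/2)\rangle\le O(\Lambda^8)\max\{1,\mathcal E(t^\circ)^{1/2}\}.$$
So $\mathcal E(t^\circ)$ and $\mathcal E(\hat t)$ are $O(\Lambda^{16})$. The difference $d=\hat t-t^\circ$ lies in $U+F$, and $\|d\|_P=O(\Lambda^8)$ by (2). Condition (G3) gives $|\langle Y,d\rangle|\le\xi^4\|d\|_P$. Therefore
$$\mathcal D\doteq\mathcal E(\hat t)-\mathcal E(t^\circ)-\langle\sinh t^\circ,d\rangle=O(\Lambda^8\xi^4).$$
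For real $y,y'$, we have $\cosh r\le1+\psi(y)+\psi(y')$ for $r$ between them, and hence
$$\psi(y')-\psi(y)-(y'-y)\sinh y=\int_y^{y'}(\sinh r-\sinh y)\,dr\ge\frac{(\sinh y'-\sinh y)^2}{2(1+\psi(y)+\psi(y'))}.$$
Applying this in each row and using Cauchy–Schwarz, we obtain
$$\|\sinh\hat t-\sinh t^\circ\|_*^2\le2\mathcal D\big(1+\mathcal E(\hat t)+\mathcal E(t^\circ)\big)=O(\Lambda^{-56}).$$
With (9), this gives $\|\sinh\hat t-Y\|_*\le\xi/2$.

Now consider a test $(w,z)$ created while all the $x_i$ were unclaimed. Put $Z_i=|\langle Y_{x_i},w\rangle|\le\bar Z(j_i)$. Since the tuple is not ambiguous, one of two cases holds.

- The sum $\sum_iZ_i$ is less than $z-2\xi$. Then the test neither fires nor claims any $x_i$.
- At most one $Z_i$ is at least $\xi/(2k)$. Then $|\langle\sinh\hat t,w\rangle|$ differs from $\max_iZ_i$ by less than $\xi$. No $x_i$ is borderline, so the test fires exactly when it hits some $x_i$.

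By (G1), at most one $x_i$ is hit in the round. If one is, the decoder adds exactly the atom that $x_i$ receives. Otherwise the decoder adds nothing. □

We can now prove the main result. Let $C=7200$, so that $\Lambda^C=K^6$.

**Theorem 4.6.** *Let $\Phi$ be any $m\times n$ matrix, let $\Lambda\ge\max\{\Lambda_0,k,2\ln(2mn)\}$ be an integer, and let $T\ge\Lambda^C$. The Multiscale Sieve runs in time polynomial in $m,n,T$ and outputs a $T$-sparse $\hat\alpha$. With probability at least $1-e^{-\Lambda}$ over the preprocessing, there is a family $\mathcal G$, containing all but a fraction $1/\Lambda$ of the $k$-subsets of $[n]$, with the following property. For every $\alpha^*$ supported in a member of $\mathcal G$ with $\|\alpha^*\|_1\le1$, and every $\mu$,*
$$\|\Phi\hat\alpha-f\|_\infty\le\|\mu\|_\infty+\frac{\Lambda^C}{\sqrt T}\Big(\|\mu\|_\infty+e^{-\Lambda}\|\Phi\|_\infty\Big).\tag{10}$$
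*Moreover, for every $\alpha^*$ with $\|\alpha^*\|_1\le1$, whatever its support, the residual is at most $\|\mu\|_\infty+O(\|\Phi\|_\infty\sqrt{\ln(2m)/T})$.*

*Proof.* The last assertion is Lemma 3.1 for the zero subspace. For (10), let $\mathcal G$ be the family of good sets from Lemma 4.4, and let $(j_1,\dots,j_k)$ be a good ordering of a set containing the support.

Put $I=\{i:|\alpha^*_{j_i}|>e^{-\Lambda}\}$. For $i\in I$, let $g_i=\lfloor\eta^{-1}\ln(1/|\alpha^*_{j_i}|)\rfloor$, so that $0\le g_i<G/2$. We want a shift $b\in\{0,\dots,G/2-1\}$ for which none of the copies $x_i=(j_i,g_i+b)$ is ever discarded. Each discarded copy rules out at most one $b$, and there are fewer than $G/2$ of them, so such a shift exists. For this $b$, the decomposition in Lemma 4.5 holds with
$$\|\mu'\|_\infty\le e^{-b\eta}(\|\mu\|_\infty+ke^{-\Lambda}).$$

Consider the first moment of Algorithm 1 at which $s<K\|\mu'\|_\infty$, or its end if there is no such moment. Lemma 4.5 applies inductively to all earlier rounds. Thus $W$ contains the spaces $U+F_{x_i}$ of that moment, whatever the decoder does later. By (4) and (5),
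$$\operatorname{dist}(v_{x_i},W)\le\Lambda s\le\Lambda\max\{K\|\mu'\|_\infty,e^{-2\Lambda}\}.$$
We have $\alpha^*_{j_i}\Phi_{j_i}=e^{b\eta}c_iv_{x_i}$ and $b\eta\le\Lambda$, and the coefficients outside $I$ are at most $e^{-\Lambda}$ in absolute value. It follows that
$$\sum_j\omega_j|\alpha^*_j|\le2\Lambda^3K(\|\mu\|_\infty+e^{-\Lambda}).\tag{11}$$
Lemma 3.1 with $D\le K^4$ now gives (10). □

Taking $\Lambda=\lfloor T^{1/(4C)}\rfloor$ gives the bound in the abstract. Taking $\Lambda\ge\max\{1/\delta,\ln(1/\epsilon)\}$ and $T=\lceil\Lambda^{2C}/\zeta^2\rceil$, for $\zeta\le1$, gives the bound in the introduction.

## 5. CONNECTIONS TO THE DANTZIG SELECTOR AND OTHER NORMS

Let $B$ be any matrix with columns of unit Euclidean norm, and let $y=B\alpha^*+\varepsilon$. As in [1], take $\Phi=B^\top B$ and $f=B^\top y$. With $T=\Lambda^{2C}$, Theorem 4.6 gives, on good supports,
$$\|B^\top(B\hat\alpha-y)\|_\infty\le2\|B^\top\varepsilon\|_\infty+e^{-\Lambda}.$$
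A $T$-sparse vector satisfying the Dantzig Selector constraint [11] at about twice the noise level can thus be found without any restricted isometry assumption.

The game formulation of [1] was extended to $\ell_q$ norms in [12]. Our result extends to every *symmetric* norm, that is, every norm invariant under permutations and sign changes of the coordinates. We use the known device of randomly scaling coordinates to pass to $\ell_\infty$; see [13].

**Theorem 5.1.** *Let $\|\cdot\|_X$ be an efficiently computable symmetric norm with $\|e_1\|_X=1$. There is a randomized polynomial-time algorithm with the following guarantee for every $\Phi$ and all but a fraction $O(1/\Lambda)$ of the $k$-subsets $S$. For each $\alpha^*$ supported in $S$ with $\|\alpha^*\|_1\le1$ and each $\mu$, with probability at least $2/3$ it outputs a $\Lambda^{2C}$-sparse $\hat\alpha$ with*
$$\|\Phi\hat\alpha-f\|_X\le E\doteq\Lambda^{O(1)}\big(\|\mu\|_X+e^{-\Lambda/2}\|\Phi\|_\infty\big).$$
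*If $X=\ell_p$ with $1<p<\infty$, then for any $T\ge\Lambda^C$ it can instead output a $T$-sparse vector with residual at most $\|\mu\|_p+O_p(E\,T^{-1+1/\min(p,2)})$.*

*Proof.* Let $T_0=\Lambda^{2C}$, $L=\Lambda^2T_0$ and $\varphi(r)=\|e_1+\dots+e_r\|_X$. At each level $r=1,2,4,\dots\le m$, mark each row independently with probability $\min\{1,L/r\}$. There are at most $\Lambda$ levels. Let $A$ be the diagonal matrix whose entry $A_{aa}\in[1,m]$ is the largest $\varphi(r)$ over the levels at which row $a$ is marked. Write $z_{(r)}$ for the $r$-th largest absolute entry of $z$. Then
$$\max_r\varphi(r)z_{(r)}\le\|z\|_X\le\sum_{r=1,2,4,\dots}\varphi(r)z_{(r)}.$$

Fix $z$. Except with probability $\Lambda e^{-L}$, each level $r$ marks one of the $r$ largest entries of $z$, and then $\|Az\|_\infty\ge\|z\|_X/\Lambda$. Take a $1/(2m\Lambda)$-net of the unit $X$-sphere in each space spanned by $f$ and at most $T_0$ columns. These nets have $e^{O(\Lambda T_0)}$ points in total. Since $\|Az\|_\infty\le m\|z\|_X$ always holds, with probability at least $0.99$ we get
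$$\|z\|_X\le2\Lambda\|Az\|_\infty\quad\text{on all these spaces.}\tag{12}$$

Put $r'=\lfloor r/(100L\Lambda)\rfloor+1$. With probability at least $0.99$, no level $r$ marks one of the $r'-1$ largest entries of $\mu$. Subadditivity gives $\varphi(r)\le100L\Lambda\,\varphi(r')$, so in that case $\|A\mu\|_\infty\le100L\Lambda\|\mu\|_X$.

Apply Theorem 4.6 to $(A\Phi,Af)$ with sparsity $T_0$, noting that $\|A\Phi\|_\infty\le e^{\Lambda/2}\|\Phi\|_\infty$. By Markov's inequality, all but a fraction $O(1/\Lambda)$ of the sets $S$ are good with probability at least $0.9$. The first claim follows from (10) and (12).

For $\ell_p$, repeat the proof of Lemma 3.1 with the residual $\|\Phi\alpha-f\|_p$, using the subspace and weights found for $A\Phi$. Each step $h$ is $(D+2)$-sparse, so (12) gives $\|\Phi h\|_p\le4\Lambda(D+2)M/r$. With $\bar p=\min(p,2)$, replace (3) by the standard inequality
$$\|z+y\|_p^{\bar p}\le\|z\|_p^{\bar p}+y^\top\nabla\|z\|_p^{\bar p}+O_p(\|y\|_p^{\bar p}).$$
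Summing $r^{-\bar p}$ over $r>T$ allows $\tau=O_p(\Lambda(D+2)T^{-1+1/\bar p})$, and (11) completes the proof. □

## 6. CONCLUSIONS

We showed that, for every matrix and almost every support, $\ell_\infty$ sparse approximation under adversarial noise can reach the noise level in polynomial time, with sparsity polylogarithmic in the inverse of the additive accuracy. The algorithm is far more costly than the MUSE. We have not optimized its exponents, and we report no experiments.

We do not improve the rate (1) on worst-case supports, where the hardness results [5, 14] suggest real obstacles. It remains open whether the $\ell_\infty$ guarantee can be obtained with sparsity nearly linear in $k$, and whether the additive term in (10) can be removed.
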